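\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tap}{\mathsf{T}}
\newcommand{\Qf}{Q^{\mathrm f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\dd}{\,\mathrm d}

\title{Superpolynomial Delay in a Stable Stochastic Ring Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slotted ring with Bernoulli arrivals and priority for circulating traffic is
stable whenever every station has load below one. We ask how long vehicles can
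wait inside this stability region. Consider rings in which trips are shorter
than one lap and all loads are at most $\rho$, and put $x=1/(1-\rho)$. We show
that the stationary mean waiting time at every on-ramp is at most $e^{Cx}$,
whatever the size of the ring and the origin--destination pattern. Our main
result is that no power of $x$ is such a bound. For every $\rho$ close to one
we construct a ring in this class, with constant arrival rates, in which the
mean waiting time at one on-ramp is at least $\exp(c\log^2x/\log\log x)$. The
queues of this ring filter, amplify and store its own arrival noise.

\medskip\noindent
{\sc Keywords.} Heavy traffic $\diamond$ Last-passage percolation $\diamond$
Priority queues $\diamond$ Roundabouts $\diamond$ Slotted rings $\diamond$
Worst-case delay
\end{abstract}

\section{Introduction}

This paper concerns waiting times in the stochastic ring network of Storm,
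Kager, Mandjes and Borst~\cite{SKMB}. Vehicles arrive at on-ramps, wait for an
empty slot on a rotating ring, and then travel to their exit without further
delay. The model describes single-lane roundabouts~\cite{SBKM} and slotted-ring
communication networks~\cite{CGG,CKL}. It is proved in~\cite{SKMB} that the
network is stable exactly when every station has load below one, and this
condition is interpreted there as the capacity of the ring. A capacity is most
useful when delays are moderate at loads somewhat below it. The fluid-limit
proof of stability does not say whether they are.

Let $\cW(\rho)$ be the supremum of the stationary mean waiting time at an
on-ramp, over rings of every size and all demand patterns, subject to two
restrictions: trips are shorter than one lap, and every load is at most~$\rho$.
We prove that, for $x=1/(1-\rho)$ large,
\[
 \exp\Bigl(c\,\frac{\log^2x}{\log\log x}\Bigr)\le\cW(\rho)\le\exp(Cx).
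\]
Thus the load alone controls the delay, but the delay can grow faster than
every power of $1/(1-\rho)$. The lower bound is the main contribution.

\bigskip

The familiar heavy-traffic laws are polynomial: the mean wait is of order $x$
in a single queue, and of order $x^2$ for a small class with the lowest
priority. Earlier work on rings suggests nothing worse. Coffman, Kahale and
Leighton~\cite{CKL} showed that in a symmetric ring with geometric trip lengths
the mean wait stays bounded as the ring grows, at every fixed load below one.
For uniform destinations the same bound was conjectured in~\cite{CGG} and
proved in~\cite{CKL} for loads below $1/2$; Bradley~\cite{Bra} obtained a weaker
bound at all loads. With buffers on the ring and farthest-first priority,
Kahale and Leighton~\cite{KL} obtained a bound of order $x^2$. In the closely
related model of linear probing with deletions, the cost is of order
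$x\log^{3/2}x$~\cite{BK}. Very large queues in stable networks are known from
adversarial queueing theory~\cite{AAF}, where injections are timed by an
adversary. In our setting there is a single lane, every service takes one time
step, and arrivals are independent with constant rates. We know of no earlier
superpolynomial lower bound for it.

\bigskip

The stability proofs in~\cite{TG,SKMB} rest on one observation: when a queue
is empty, its station has no more pending work than the station before it. So
the largest workload can grow only through arrival noise, and a bad example has
to collect this noise systematically. Ours does so in three steps.
\begin{enumerate}
\item A long series of heavily loaded on-ramps delays small fluctuations of the
traffic by a nearly deterministic time. By choosing which of their vehicles
exit afterwards, we obtain linear filters with large gain.
\item Filters followed by two on-ramps form a relay. It reproduces a pulse of
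backlog a little later in time, and it is silent otherwise. A rare fluctuation
therefore starts a pulse that travels along the whole ring.
\item Whenever the pulse passes certain on-ramps it leaves some backlog behind.
A hierarchy of on-ramps merges these contributions, $m$ at a time, into a single
queue. Each level multiplies the backlog by about $m$ and reduces the spare
capacity only by a power of $\log m$.
\end{enumerate}
The first step uses the connection between tandem queues and Brownian
last-passage percolation~\cite{GW,Bar,GTW}. The gain of the filters comes from
pulse compression, an idea from radar~\cite{KPDA}. The upper bound is a
delay-sequence argument of the kind used in packet routing~\cite{Upf,KL}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the
main theorem and proves the upper bound. Section~\ref{sec:signal} develops the
filters, and Section~\ref{sec:proof} proves the lower bound.
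Section~\ref{sec:related} treats related models and Section~\ref{sec:concl}
lists open questions. Two technical lemmas are proved in the appendices.

\emph{Notation.} The letters $c$ and $C$ denote positive absolute constants
that may change from line to line. For a function $f$ of time we put
$\|f\|=\sup_{|t-s|\le1}|f(t)-f(s)|$, and we call $f$ and $g$
\emph{$\delta$-close} if $\|f-g\|\le\delta$. A function with $\|f\|\le\delta$
is the sum of a $\delta$-Lipschitz function (its moving average over unit
intervals) and a function bounded by $\delta$. We write
$\|g\|_{1,1}=\int(|g|+|g'|)$.

\section{Model description}\label{sec:model}

The ring has $L$ cells, each holding at most one vehicle, with a
first-come-first-served queue at each cell. Cell $i$ and queue $i$ form
\emph{station} $i$. In every time step a vehicle joins queue $i$ with
probability $p_i<1$. If cell $i$ is empty, the first vehicle in queue $i$
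enters the ring and is in cell $i+1$ one step later. A vehicle that came from
queue $j$ and is in cell $i$ exits with probability $q_{ij}$, and otherwise
moves one cell ahead. All these choices are independent, and we may draw the
whole trip of a vehicle when it arrives.

A vehicle from queue $j$ that occupies $T_j$ cells \emph{uses} the stations
$j,\dots,j+T_j$. We call the ring \emph{single-lap} if $T_j\le L-1$ almost
surely for every $j$. Some restriction of this kind is needed, since trips of
many laps make waiting times arbitrarily long at any load. The \emph{load}
$\rho_i$ is the mean number of vehicles per step that arrive and will use
station $i$. By \cite[Theorem~3.4]{SKMB}, the Markov chain is positive
recurrent if and only if $\max_i\rho_i<1$. We always consider the stationary
chain, which visits the empty state at arbitrarily early times.

It is convenient to follow the slots. Unroll the ring onto $\mathbb Z$, and let
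\emph{site} $(i,s)$ be station $i$ at time $s+i$. We call $s$ the slot number.
Suppose that a vehicle with origin $o$ and last station $e$ is first present at
time $a+o$ and enters at time $b+o$. It arrives at site $(o,a)$ and uses the
sites $(i,b)$ with $o\le i\le e$. Its \emph{waiting time} is $b-a$. In the
unrolled picture each vehicle has copies shifted by the multiples of $(L,-L)$.

Let $W_i(s)$ count the vehicles with $o\le i\le e$ and $a\le s<b$, and let
$Q_i(s)$ count those among them with $o=i$. Let $A_i(s,t)$ count the vehicles
with $o\le i\le e$ and $s<a\le t$. Each site is used at most once, so
\begin{equation}\label{eq:work}
 W_i(t)=W_i(s)+A_i(s,t)-(t-s)+\#\{s<s'\le t: (i,s')\text{ is unused}\}.
\end{equation}
A site $(i,s)$ is unused only if $Q_i(s)=0$. By Little's law, $\E Q_i$ is $p_i$
times the mean waiting time at queue $i$.

\section{Main result and upper bound}\label{sec:main}

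\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C>0$ and $\rho_0<1$ such that the following
holds, with $x=1/(1-\rho)$.
\begin{enumerate}
\item[(a)] For every $\rho<1$, in every single-lap ring with
$\max_i\rho_i\le\rho$, the stationary mean waiting time at each queue is at
most $e^{Cx}$.
\item[(b)] For every $\rho\in(\rho_0,1)$ there is a single-lap ring with
$\max_i\rho_i\le\rho$ that has a queue whose stationary mean length and mean
waiting time are both at least
\[
 \exp\bigl(c\log^2x/\log\log x\bigr).
\]
\end{enumerate}
\end{theorem}

In the ring of part (b), no vehicle passes from cell $L$ to cell $1$, and the
vehicles of each queue use at most two exits. The mean queue length in question
is also at least $\sqrt L$, while the loads are at most $1-L^{-o(1)}$. We prove
part (a) here, and part (b) in Sections~\ref{sec:signal} and~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
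Put $\eps=1-\rho$. For $v\le i$ let $\lambda_i(v)$ be the probability that a
given site at station $v$ receives an arrival that will use station $i$. Then
$\sum_v\lambda_i(v)=\rho_i$. Define
\[
 \alpha_i(v)=\alpha_0\exp\Bigl(\frac8\eps\sum_{v<u\le i}\lambda_i(u)\Bigr),
 \qquad \alpha_0=C\eps^{-3}.
\]
Comparison with an integral gives
\begin{equation}\label{eq:young}
 \sum_{v<u\le i}\lambda_i(u)\alpha_i(u)\le\eps\,\alpha_i(v)/8 .
\end{equation}

We explore the past in steps. At site $(i,s)$, give each vehicle counted in
$W_i(s)$ the age $s-a+1$, and call it \emph{old} if its age is at least
$\alpha_i(o)$. If there is an old vehicle, choose one with the largest origin.
Let $v$ be its origin and $g$ its age, and move to $(v,s-g)$. Let $Y$ count all
arrivals with an origin $u\in(v,i]$ that use station $i$ and have age in
$[1,\alpha_i(u))$. The chosen vehicle was waiting at $v$ during the slots
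$s-g+1,\dots,s$. Hence \eqref{eq:work} gives
\[
 W_i(s)\le Y+W_v(s)=Y+A_v(s-g,s)-g+W_v(s-g).
\]
For fixed $v$ and $g\ge\alpha_i(v)$, the variable $Y$ involves only the slots
in $(s-g,s]$, and $\E Y\le\eps g/8$ by \eqref{eq:young}. If there is no old
vehicle we stop. Then $W_i(s)$ is at most the analogous count over all origins,
whose mean is at most $\mu=\alpha_0e^{8/\eps}$. The exploration does stop. The
chosen vehicle is in the system from time $s-g+1+v$ to time $s+i$, so an
infinite exploration would mean that the system was never empty in the past.

Fix a possible sequence of steps $(v_1,g_1),\dots,(v_n,g_n)$, and let $\Xi$ be
the sum of all the arrival counts above. Then
$\E\Xi\le\mu+(1-7\eps/8)\sum g_l$. Because trips are shorter than a lap, a
vehicle contributes at most once to each count. It also cannot contribute to
two different steps. Indeed, a copy counted in step $l$ has $e\ge v_l$. A copy
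counted later has a smaller slot number, hence an origin $o+n'L$ with $n'\ge1$,
and this origin is at most $v_l$. Together these give $e-o\ge L$. So $\Xi$ is a
sum of independent terms $\xi\in\{0,1,2\}$, one for each queue and time step.

The sequence can occur only if the $n$ chosen vehicles arrive, at $n$
prescribed sites. Take $\theta=\eps/4$. The site of step $l$ contributes a
factor at most $e^{2\theta}\lambda_{v_{l-1}}(v_l)$ to the exponential moment,
where $v_0=i$. For the other sites we use
$\E e^{\theta\xi}\le\exp((\theta+2\theta^2)\E\xi)$. Summing over the $v_l$, and
using $(\theta+2\theta^2)(1-7\eps/8)-\theta\le-\eps^2/11$, we get
\[
 \E e^{\theta W_i(s)}\le e^{2\theta\mu}\sum_{n\ge0}
 \Bigl(2\sum_{g\ge\alpha_0}e^{-\eps^2g/11}\Bigr)^n\le2e^{2\theta\mu}.
\]
By Jensen's inequality, $\E W_i(s)\le e^{C/\eps}$.

Now condition on an arrival at $(i,s+1)$. This does not change the law of
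$W_i(s)$. If the vehicle waits at least $g$ steps, then \eqref{eq:work} gives
$W_i(s)+A'\ge g$, where $A'$ counts the other arrivals in $A_i(s,s+g)$. So
either $W_i(s)\ge\eps g/2$ or $A'\ge(1-\eps/2)g$. The second event has
probability at most $e^{-c\eps^2g}$. Summing over $g$ bounds the mean waiting
time by $2\E W_i(s)/\eps+C/\eps^2$.
\end{proof}

\section{The ring as a signal processor}\label{sec:signal}

From now on every vehicle exits at or before cell $L$. Each queue then depends
only on the queues with a smaller index, and \emph{time} means slot number. The
ring is built from left to right and depends on a large integer $m$. We put
\[
 k=\Bigl\lfloor\frac{\log m}{4\log\log m}\Bigr\rfloor ,
\]
and the ring will have $L\le m^{k+C}$ cells. A quantity is called
\emph{polynomial} if it lies between $m^{-C}$ and $m^C$. Asymptotic notation
refers to $m\to\infty$.

We measure time in units of $\Delta$ slots and vehicles in units of
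$h=\sqrt\Delta/\vs$. Thus rate $y$ means probability $yh/\Delta$ per slot, and
$\vs$ is the size of the arrival noise over one time unit. Both $\vs$ and the
integer $\Delta$ are polynomial, and $\Delta$ is chosen after all other
parameters. Processes are interpolated linearly between slots.

\subsection{Taps}

A \emph{class} consists of the vehicles from one queue, and its \emph{backlog}
is the length of that queue. To \emph{release} a class, we insert a cell without
arrivals at which all its vehicles exit. To \emph{thin} it by $\theta$, we let
each vehicle exit there with probability $1-\theta$. If the traffic passing a
point has mean rate $y$, its \emph{deficit} $S(t)$ is $yt$ minus the number of
vehicles that have passed by time $t$, up to an additive constant. A falling
deficit is a burst of traffic, and a rising deficit is a surplus of empty slots.

For $y>y'>0$, the \emph{tap} $\Tap(y,y')$ consists of three consecutive queues.
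The first two are \emph{fillers}. They have equal arrival probabilities, chosen
so that the spare capacity after them is $y$. The third has rate $y-y'$ and
leaves spare capacity $y'$. The fillers are released directly after the tap, and
the class of the third queue stays on the ring. Apart from taps we use one other
queue, the \emph{source}, which is at cell $1$ and has $p_1=1/2$. Its vehicles
never wait.

Let $\Qf$ be the total backlog of the fillers and $Q$ that of the third queue.
Let $X$ be the centred arrival process of the fillers, and $X'$ that of all
three queues. The fillers together, and also all three queues together, use
every free slot when they have a backlog. So Lindley's formula gives
\begin{equation}\label{eq:tap}
 \Qf=\cD_y(S-X),\qquad \Qf+Q=\cD_{y'}(S-X'),
\end{equation}
where $S$ is the incoming deficit and
$\cD_yf(t)=\sup_{s\le t}\{f(s)-f(t)-y(t-s)\}$. If $s$ attains this supremum, we
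call $t-s$ the \emph{age} at time $t$ and denote it by $\mathrm{age}_y(t)$.
Differentiating in $y$ gives
\begin{equation}\label{eq:age}
 \cD_{y'}f(t)-\cD_yf(t)=\int_{y'}^{y}\mathrm{age}_z(t)\dd z .
\end{equation}

The next lemma collects the probabilistic estimates that we need about taps.
It is proved in Appendix~\ref{app:good}. Put $T_*=\exp(\log^2m)$.

\begin{lemma}\label{lem:good}
Consider a line of at most $m^{k+C}$ cells, built from the source and from taps
with polynomial $y$, $y'$ and $y-y'$, in which polynomially many classes pass
each point. Let $\zeta$ be polynomial. If $\Delta$ is a large enough power of
$m$, there are independent standard Brownian motions, $B_0$ for the source and
one for each tap, such that with probability at least $1-e^{-\sqrt m}$ the
following holds at all slot times in $[-T_*,T_*]$.
\begin{enumerate}
\item[(a)] The deficit of the source is $\zeta$-close to $\vs B_0/2$. For a tap
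with Brownian motion $B$, both $X$ and $X'$ are $\zeta$-close to $\vs_*B$. Here
$\vs_*=\vs\sqrt{3/8}$ if the source passes the tap, and $\vs_*=\vs\sqrt{1/2}$
otherwise. All these processes have increments at most $m\vs\sqrt{|t-s|}$.
\item[(b)] The deficit of the class of a tap is $\zeta$-close to its backlog
$Q$. After thinning by $\theta$ it is $\zeta$-close to $\theta Q$.
\item[(c)] Let $\Phi$ be $y$ plus the total rate of the tap classes that enter
$\Tap(y,y')$. The deficit of the class of this tap, thinned or not, has
increments at most $\Phi|t-s|+2m\vs\sqrt{|t-s|}$.
\item[(d)] For $j\ge m^2$ consecutive taps with Brownian motions
$B_1,\dots,B_j$, the last-passage time
\[
 \Gamma_j(s,t)=\sup_{s=t_0\le\dots\le t_j=t}\ \sum_{i=1}^j
 \bigl(B_i(t_i)-B_i(t_{i-1})\bigr)
\]
satisfies $|\Gamma_j(s,t)-2\sqrt{j(t-s)}|\le mj^{-1/6}\sqrt{t-s}$.
\item[(e)] All workloads $W_i$, and all ages in \eqref{eq:tap}, are at most a
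deterministic $T_1\le m^{k+C}$.
\end{enumerate}
\end{lemma}

We work on this event. By (e), a tap looks back at most $T_1$ time units. Since
$LT_1=o(T_*)$, all statements below about successive taps are valid on
$[-T_*/2,T_*]$.

The number $\zeta$ is fixed after all parameters except $\Delta$, and we do not
display errors of this size. They include the errors from interpolating between
slots. Each time they arise, they are either summed over polynomially many taps
and a polynomial length of time, or absorbed in a larger error of the same form.

\subsection{Linear filters}

An \emph{$A$-profile} is an $A$-Lipschitz function $\theta:[0,\infty)\to[0,1]$
that equals $1$ on $[0,1]$ and $0$ on $[A,\infty)$.

\begin{lemma}[Filter]\label{lem:filter}
Let $A\ge2$ and $\delta$ be polynomial, let $m\vs\le1$, and let $\theta$ be an
$A$-profile. There is a sequence of polynomially many taps, followed by a
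thinning of their classes, with the following property. Suppose that the
incoming deficit satisfies
\begin{equation}\label{eq:modulus}
 |S(t)-S(s)|\le A\bigl(|t-s|+\sqrt{|t-s|}\bigr)
\end{equation}
and that the incoming traffic stays on the ring. Then the total outgoing deficit
is $\delta$-close to $-\theta'*S$. It satisfies \eqref{eq:modulus} with a larger
polynomial constant.
\end{lemma}

\begin{proof}
Let $n$ be a large power of $m$, and put $\sigma=\vs_*\sqrt n$ and
$\lambda=n^3$. Use $\lceil An\rceil$ taps $\Tap(\sigma+\lambda,\sigma)$. After
the last one, thin the class of the $j$th tap by $\theta(j/n)$. Write
$S_j=S+Q_1+\dots+Q_j$ for the deficit after $j$ taps, and $U_j=S_j+\Qf_j$. By
\eqref{eq:tap},
\begin{equation}\label{eq:lpp}
 U_j(t)=\sup_{s\le t}\bigl\{S_{j-1}(s)+\vs_*(B_j(t)-B_j(s))-\sigma(t-s)\bigr\}.
\end{equation}

The fillers have almost no backlog. First, \eqref{eq:modulus} and
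\eqref{eq:tap} give $\Qf_1\le CA^2/\lambda$. Next, \eqref{eq:lpp} gives
$U_j(s)\le U_j(t)+\sigma(t-s)+\sqrt{t-s}$ for $s\le t$, so that
\[
 S_j(s)-S_j(t)\le\Qf_j(t)+\sigma(t-s)+\sqrt{t-s}.
\]
Inserting this in \eqref{eq:tap} yields
$\Qf_{j+1}\le\Qf_j+\sup_u(2\sqrt u-\lambda u)=\Qf_j+1/\lambda$. Hence
$\sum_j\sup\Qf_j\le CA^3/n$, and iterating \eqref{eq:lpp} gives
\[
 S_j(t)=\sup_{u\ge0}\bigl\{S(t-u)+\vs_*\Gamma_j(t-u,t)-\sigma u\bigr\}
 +O(A^3/n).
\]

Let $j\ge n$ and put $u_j=j/n$. By Lemma~\ref{lem:good}(d),
\[
 \vs_*\Gamma_j(t-u,t)-\sigma u
 =\sigma u_j-\sigma\bigl(\sqrt u-\sqrt{u_j}\bigr)^2+O(mn^{-1/6}\sqrt u).
\]
With $z=|\sqrt u-\sqrt{u_j}|$, condition \eqref{eq:modulus} gives
$|S(t-u)-S(t-u_j)|\le CA^2(z^2+\sqrt z)$. Maximizing over $z$, we find
\[
 S_j(t)=\sigma u_j+S(t-u_j)+O(m^Cn^{-1/6}),
\]
where $C$ does not depend on $n$. So $j$ taps delay the deficit by the time
$u_j$. By summation by parts, the outgoing deficit is
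\[
 S+\sum_j\theta(u_j)(S_j-S_{j-1})
 =\sum_{j\ge n}\bigl(\theta(u_j)-\theta(u_{j+1})\bigr)S_j .
\]
Up to a constant and an error $O(m^Cn^{-1/6})$, this equals $-\theta'*S$. Now
take $n$ large. The last assertion follows from Lemma~\ref{lem:good}(c).
\end{proof}

A profile takes values in $[0,1]$, so a single filter cannot turn a step into a
larger step. It can, however, spread the step into a long oscillation, which a
second filter compresses into a large pulse. The next lemma makes this precise,
and is proved in Appendix~\ref{app:chirp}. Put
\[
 \nu=m^{-3},\qquad \Lambda=1/(100\nu),\qquad N=1000\Lambda .
\]
Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that vanishes outside $[0,102]$
and equals $1$ on $[1,101]$.

\begin{lemma}\label{lem:chirp}
The following smooth profiles exist, each with a polynomial constant $A$.
\begin{enumerate}
\item[(a)] There are $\theta_1,\theta_2$ and a polynomial $R\ge m^5$ such that
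$\theta_1'*\theta_2'=N\Theta'(\cdot-R)+\kappa_0$ with $\|\kappa_0\|_{1,1}\le C$.
\item[(b)] Given a fixed Gaussian function $\psi_0$ and a polynomial $K$, there
is $\theta_3$ such that $\theta_3'=g+g_0$, where the Fourier transform of $g$
has the same modulus as that of $K\psi_0'$, and $\int(g_0^2+g_0'^2)\le1$.
\end{enumerate}
\end{lemma}

\section{Proof of the main result}\label{sec:proof}

We fix the tolerance $\iota=1/(m^6R)$ and the noise level $\vs=\iota/m^6$. All
filters are chosen so accurate that their errors are $o(\iota)$, also after
passing through a second filter.

The ring consists of the source, followed by relays and storage taps. Two kinds
of traffic pass from one of these parts to the next: a single \emph{carrier}
class of rate $\nu$, whose backlog we denote by $b$, and some \emph{stored}
classes. The construction in Section~\ref{sec:storage} has the following
property.
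\begin{quote}
(S)\quad At any point there are at most $m^2$ stored classes. Their total rate
is at most $\nu$, and each comes from a tap with $\Phi\le3\nu$.
\end{quote}
By Lemma~\ref{lem:good}(c), their total deficit is then within $o(\iota)$ of a
$(4/m)$-Lipschitz function. This is all that the relays need to know about them.

\subsection{Pulses and relays}

\begin{definition}
The backlog $b$ is a \emph{pulse at $a$} on a time interval $I$ if, on $I$:
\begin{itemize}
\item $b\le2$, $b(a)\ge1/2$, and $b\le\iota$ outside $[a-2/\nu,\,a+2]$;
\item $\|b+F\|\le1/m$ for a nondecreasing function $F$ that is constant outside
$[a,a+2]$ and has total increase in $[1/2,2]$.
\end{itemize}
\end{definition}

So a pulse rises slowly and falls abruptly. The slow rise is what makes (S)
possible, and the abrupt fall is what a relay detects. The first lemma turns a
short bump of any shape into a pulse. Below, to \emph{shorten} $I$ means to move
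its left end by at most $m^C$. The intervals $I$ will always be long enough to
contain the pulses in question.

\begin{lemma}\label{lem:shape}
Let the traffic entering $\Tap(1+\nu,1)$ consist of stored classes and one more
class, whose backlog is at most $m^C$ at all times. Suppose that on $I$ this
backlog is within $o(\iota)$ of a function $f\ge0$ that vanishes outside an
interval $J$ of length $O(1)$ and has maximum in $[0.98/\nu,1.04/\nu]$. Then on
the shortened interval the backlog of the tap is a pulse at a time $a$ with
$0\le a-\inf J\le2/\nu$.
\end{lemma}

\begin{proof}
The stored traffic and the noise contribute a function $Z$ with Lipschitz
constant $o(1)$, plus an error $o(\iota)$. Hence all ages are at most $m^C$. On
the shortened interval we may therefore compute $b$ from \eqref{eq:age}, applied
to $f+Z$ with $z\in[1,1+\nu]$, at the cost of an error $o(\iota)$.

The age is $0$ before $J$, and $O(1)$ during $J$. Let $s_z$ maximize
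$f(s)+Z(s)+zs$ over $J$, and let $\beta_z$ be the later time at which $Z(t)+zt$
reaches this maximum. After $J$, the age is $t-s_z$ until $\beta_z$, and $0$
from then on. We have $\beta_z-s_z=(1+o(1))\max f$. Comparing the defining
equations for $z<z'$ gives $0\le\beta_z-\beta_{z'}\le1.1(z'-z)/\nu$. So all
$\beta_z$ lie in $[a,a+2]$, where $a=\beta_{1+\nu}$. Put
\[
 F(t)=\int_1^{1+\nu}(\beta_z-s_z)\,\mathbf 1\{\beta_z\le t\}\dd z .
\]
Then $\|b+F\|\le C\nu$. Both $b(a)$ and the total increase of $F$ lie in
$[0.9,1.1]$, and $b\le1.1$.
\end{proof}

A \emph{relay} consists of the following parts, in this order:
\begin{enumerate}
\item the filters with profiles $\theta_1$ and $\theta_2$;
\item the tap $\Tap(3\Lambda,2\Lambda)$, after which the old carrier and the
classes of both filters are released;
\item the tap $\Tap(1+\nu,1)$, after which the class from part 2 is released.
\end{enumerate}
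The class from part 3 is the new carrier. Every carrier will come from a tap
with $\Phi\le\Lambda+2$. Hence, by Lemma~\ref{lem:good}(c), the deficit $S$ of
the carrier and the stored classes together satisfies, at all times,
\begin{equation}\label{eq:carrier}
 |S(t)-S(s)|\le(\Lambda+3)|t-s|+\sqrt{|t-s|}.
\end{equation}

\begin{lemma}[Relay]\label{lem:relay}
If the incoming carrier is a pulse at $a$ on $I$, then on the shortened interval
the outgoing carrier is a pulse at some $a'\in[a+R,a+2R]$.
\end{lemma}

\begin{proof}
Put $\kappa=\theta_1'*\theta_2'$. By \eqref{eq:carrier} and
Lemma~\ref{lem:filter}, the deficit entering part 2 is $o(\iota)$-close to
$\kappa*S$. The kernel $\kappa$ has integral $1$, and its size and support are
polynomially bounded. So $|\kappa*S-S|\le m^C$. Since $2\Lambda>\Lambda+3$, it
follows from \eqref{eq:carrier} that the ages and the backlog in part 2 are at
most $m^C$ at all times. Whatever happened before $I$ is therefore forgotten on
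the shortened interval.

On $I$ we have $\|S+F\|\le C/m$ and $\|S\|\le3$. For any smooth kernel $g$ and
any $f$ we have $|(g*f)'|\le\|g\|_{1,1}\|f\|$, by the decomposition of $f$ at
the end of the introduction. So Lemma~\ref{lem:chirp}(a) gives
$\kappa*S=G_0+G_1$, where
\[
 G_0(t)=-N\int\Theta(t-R-s)\dd F(s),\qquad |G_1'|\le CN/m+C=o(\Lambda).
\]
The noise and the filter errors change the slope of $G_1$ by $o(1)$ and add an
error $o(\iota)$.

The function $G_0$ is nonpositive and vanishes outside $J=R+[a,a+104]$. It is
at most $-500\Lambda$ on $R+[a+3,a+101]$. Consider $G_0+G_1$ and
$z\in[2\Lambda,3\Lambda]$. The age is $0$ outside $J$ and at most $104$ inside
$J$. At time $R+a+101$ it is at least $98$, because the left end of $J$ gives a
larger value in the supremum than any point of $R+[a+3,a+101]$. By
\eqref{eq:age}, the backlog in part 2 is within $o(\iota)$ of a function that
vanishes outside $J$ and has maximum in $[98\Lambda,104\Lambda]$.
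Lemma~\ref{lem:shape} now applies.
\end{proof}

The errors in the conclusion do not depend on those in the hypothesis. We can
therefore use Lemma~\ref{lem:relay} a superpolynomial number of times.

\subsection{The first pulse}

We need pulses that are rare enough not to disturb each other, but frequent
enough to affect the stationary mean. The ring begins with the source, the
filter with profile $\theta_3$, and the tap $\Tap((m+1)\Lambda,m\Lambda)$. We
then release everything except the class of this tap. We follow it by
$\Tap(1+\nu,1)$, and release it too. This produces the first carrier.

\begin{lemma}\label{lem:first}
Let $I=[-2T_2,2T_2]$, where $m^k\le T_2\le m^{k+C}$. For a suitable $\theta_3$
there are an integer constant $w'$ and disjoint events $\mathcal T_i$,
$0\le i\le T_2/w'$, each of probability at least $m^{-1.4k}$, with the
following property. On the intersection of $\mathcal T_i$ with an event of
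probability at least $1-2e^{-\sqrt m}$, the first carrier is a pulse on the
shortened interval, at a time in $[iw',iw'+3/\nu]$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=(1-t^2)e^{-t^2/2}$ and $\gamma^2=2.2\,k\log m$, and let $w$ be a
constant chosen below. The deficit after the filter is $o(\iota)$-close to
$G=-\theta_3'*\vs B_0/2$. The autocorrelation of the derivative of a Gaussian
function is a multiple of $\varphi$, after a change of time scale. So in
Lemma~\ref{lem:chirp}(b) we can choose $\psi_0$ and $K$ such that
\[
 -G'=m\Lambda\,\xi+\xi_0 .
\]
Here $\xi$ is a centred stationary Gaussian process with covariance
$\varphi(t/w)/\gamma^2$, and $\xi_0$ is the contribution of $g_0$. Outside an
event of probability $e^{-\sqrt m}$ we have $|\xi_0|\le1$ on $[-T_*,T_*]$. As in
Lemma~\ref{lem:relay}, the ages and the backlog in the first tap are at most
$m^C$. In \eqref{eq:age}, each $z\in[m\Lambda,(m+1)\Lambda]$ corresponds to a
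fluid queue with net input rate $m\Lambda(\xi-1+o(1))$.

A fluid queue with net input rate $1.1\,\varphi(t/w)-1$ has exactly one busy
period. This period lies inside $(-w,w)$, and we choose $w$ so that its length
is $101$. By continuity there is a constant $\delta_0\in(0,0.1)$ with the
following property. Suppose that
\begin{equation}\label{eq:trigger}
 |\xi-1.1\,\varphi(\cdot/w)|\le\delta_0\ \text{ on }[-w,w],\qquad
 \xi\le0.99\ \text{ on the rest of }I .
\end{equation}
Then on the shortened interval all ages vanish outside $[-w,w]$ and are at most
$102$, and at some common time they are all at least $100$.
Lemma~\ref{lem:shape} then yields the pulse.

To estimate the probability of \eqref{eq:trigger}, write
$\xi=\xi(0)\varphi(\cdot/w)+\xi^\perp$ with $\xi^\perp$ independent of $\xi(0)$.
For large $m$,
\[
 \PP\bigl(|\xi(0)-1.1|\le\delta_0/2\bigr)\ge e^{-1.21\gamma^2/2}=m^{-1.331k}.
\]
Since $\gamma\to\infty$, we have $|\xi^\perp|\le\delta_0/2$ on $[-w,w]$ with
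probability tending to one. Outside $[-w,w]$ we have $\varphi(t/w)\le0$, so it
suffices that $\xi^\perp\le0.99$ there. By the Borell--TIS
inequality~\cite[Theorem~2.1.1]{AT}, this fails on a given unit interval with
probability at most $\exp(-(0.49-o(1))\gamma^2)\le m^{-1.07k}$. There are at
most $m^{k+C}$ such intervals, and $k\to\infty$. So \eqref{eq:trigger} has
probability at least $m^{-1.4k}$.

Take an integer $w'>2w$, and let $\mathcal T_i$ be the event \eqref{eq:trigger}
with the interval $[-w,w]$ and the shape centred at $iw'$. The same estimate
applies to it. These events are disjoint, because $\xi(iw')>0.99$ on
$\mathcal T_i$.
\end{proof}

\subsection{Storage}\label{sec:storage}

Put $r=\log^2m$, $\sigma_j=r^{-2j}/(mR)$ and $\sigma_j'=r\sigma_j$ for
$0\le j\le k$. Then $\sigma_{j-1}=r\sigma_j'$, and the choice of $k$ gives
$\sigma_k\ge m^4\iota$. A \emph{module of level $j$} consists of the following
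steps, of which the first two are omitted when $j=0$.
\begin{enumerate}
\item Place $m$ modules of level $j-1$ in series. Each leaves one stored class.
\item Place the filter with profile $\min\{1,(2-t)^+\}$, and then the tap
$\Tap(\sigma_{j-1},\sigma_j')$. Release the classes of the filter and the $m$
classes from step 1.
\item Place the tap $\Tap(\sigma_j',\sigma_j)$ and release the class from step
2. The class of this tap is stored.
\item Place $\lceil600\,m^j/(R\sigma_j')\rceil$ relays.
\end{enumerate}
Step 1 collects backlog in $m$ queues. As these drain, steps 2 and 3 transfer
their backlog to one queue that drains more slowly. The filter in step 2 removes
small fluctuations, which might otherwise be amplified from level to level along
with the signal. Step 4 holds the pulse back until the transfer is complete.

The whole ring consists of the part that makes the first carrier, followed by
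one module of level $k$. At most $km+1$ stored classes pass any point, each with
rate at most $1/R$. In step 3 the only other classes present are the carrier and
the class from step 2. Hence (S) holds. There are at most $Ckm^{k+2}$ relays, so
$L\le m^{k+C}$, and the hypotheses of Lemma~\ref{lem:good} hold.

Put $t_c=-2T_1/\sigma_k$. Take $T_2\le m^{k+C}$ large compared with $|t_c|$ and
with the total delay and shortening caused by the relays, and work on one of the
events of Lemma~\ref{lem:first}. By Lemma~\ref{lem:relay}, every carrier is then
a pulse on $[t_c-2,2T_2]$, at a time in $[0,2T_2-m^k]$. For functions on
$[t_c,2T_2]$ define the envelope
\[
 E_yf(t)=\max\Bigl\{T_1-y(t-t_c),\ \sup_{t_c\le s\le t}[f(s)-y(t-s)]\Bigr\}.
\]
The first term accounts for the times before $t_c$. It is nonpositive for
$t\ge0$ and $y\ge\sigma_k/2$. The operator $E_y$ is monotone and idempotent, it
decreases with $y$, and $E_y(f+\delta)\le E_yf+\delta$ for $\delta\ge0$.
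Splitting the supremum at $t_0$ shows that
\begin{equation}\label{eq:split}
 f\le g+\delta\text{ from }t_0\text{ on}\quad\Longrightarrow\quad
 E_yf(t)\le\max\{E_yf(t_0)-y(t-t_0),\ E_yg(t)+\delta\}\quad(t\ge t_0).
\end{equation}

Consider the tap $\Tap(y,y')$ in step 2 or 3 of a module. Let $H$ be the total
backlog of the classes that enter that step, including the carrier. Put
$H^*=H$ in step 3, and $H^*(t)=\int_1^2H(t-u)\dd u$ in step 2. The deficit
entering the tap is $o(\iota)$-close to $H^*$. Moreover $|H^*-H|\le3$, by (S)
and $b\le2$. Put $V^-=H^*+\Qf$ and $V^+=V^-+Q$. Then \eqref{eq:tap} gives, for
$s\le t$,
\begin{equation}\label{eq:V}
 H^*\le V^-\le E_{y/2}H^*+\iota,\qquad V^+\le E_{y'/2}H^*+\iota,\qquad
 V^+(s)\le V^+(t)+2y'(t-s)+\iota .
\end{equation}

These inequalities give a crude upper bound. Let $z\le y'/2$. After the step,
the total backlog of the classes other than the carrier is at most
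$H+Q\le V^++3$. So the step raises the envelope $E_z$ of this total by at most
$9$. A module of level $j$ contains at most $2m^j$ such steps. Put $M=30m^j$,
and let $Z$ be the backlog of the stored classes that enter the module. Then
every total $H$ met inside the module satisfies
\begin{equation}\label{eq:crude}
 \max\{E_zH,\,E_zH^*\}\le E_zZ+M ,
\end{equation}
provided $z\le y'/2$ for all the earlier taps of steps 2 and 3 in the module
and its submodules.

\begin{lemma}[Storage]\label{lem:store}
Let a module of level $j$ be entered by a pulse at $a$ and by $n$ stored classes
with total backlog $Z$. Put $\eta=4n\iota$, and suppose that
$E_{2\sigma_j}Z\le Z+\eta$ from time $a$ on. Let $a'$ be the time of the
outgoing pulse, and let $P$ be the backlog of the class stored by the module.
Then
\begin{enumerate}
\item[(a)] $E_{2\sigma_j}(Z+P)\le Z+P+\eta+4\iota$ from time $a'$ on;
\item[(b)] $(Z+P)(a')\ge Z(a)+m^j\bigl(\tfrac12-C(j+1)/r\bigr)$;
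\item[(c)] the total $H$ entering step 3 satisfies
$Z+P\le E_{\sigma_j/2}H+\iota$ at all times, and $H\le Z+2\iota$ from time $a'$
on.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. The hypothesis says that $Z$ falls only slowly after
time $a$. In particular, for $z\ge4\sigma_j$, $t_0\ge a$ and $t\ge t_0+2M/z$,
\begin{equation}\label{eq:settle}
 \max\{E_zZ(t_0)+M-z(t-t_0),\ E_zZ(t)\}\le Z(t)+\eta .
\end{equation}
To see this, use
$E_zZ(t_0)\le E_{2\sigma_j}Z(t_0)\le Z(t)+\eta+2\sigma_j(t-t_0)$.

\emph{Step 1.} Let $j\ge1$. Let $Z_i$ be the stored backlog after $i$
submodules, with $Z_0=Z$, and let $a''$ be the time of the pulse after all $m$
of them. By (a) at level $j-1$, the hypothesis of the lemma holds for each
submodule in turn. Put $z=\sigma_{j-1}/2$ and $t_0=a''+2$. By (c) at level
$j-1$, together with \eqref{eq:split} and \eqref{eq:crude}, we have for
$t\ge t_0$
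\[
 E_zZ_i(t)\le\max\{E_zZ(t_0)+M-z(t-t_0),\ E_zZ_{i-1}(t)+2\iota\}+\iota .
\]
Iterate this over $i$. Then add the carrier, which is at most $\iota$ from $t_0$
on, and apply \eqref{eq:settle}. The total $H=Z_m+b$ entering step 2 therefore
satisfies
\begin{equation}\label{eq:drained}
 Z\le H\le E_zH\le Z+\eta+4m\iota\qquad\text{from }t_1=t_0+2M/z\text{ on}.
\end{equation}

\emph{Step 2.} Let $Y=V^+-V^-$ be the backlog of the tap in this step. By
\eqref{eq:V} and \eqref{eq:drained} we have $V^-(t_1)\le Z(t_1)+5$ and
$V^+(t_1)\ge Z_m(a'')-4-2\sigma_j'(t_1-a'')$. Since
$\sigma_j'/\sigma_{j-1}=1/r$,
\begin{equation}\label{eq:transfer}
 (Z+Y)(t_1)\ge Z_m(a'')-CM/r .
\end{equation}
For an upper bound put $z'=\sigma_j'/2$. Then $Y\le E_{z'}H^*-H^*+\iota$ by
\eqref{eq:V}. At time $t_1+2$ we have $E_{z'}H^*-H^*\le2M$, by \eqref{eq:crude}
and the hypothesis on $Z$. From that time on, \eqref{eq:drained} gives
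\[
 \frac{\mathrm dH^*}{\mathrm dt}(t)=H(t-1)-H(t-2)
 \ge-2\sigma_j-2\eta-4m\iota\ge-z'/2 .
\]
Hence $E_{z'}H^*-H^*$ decreases at rate at least $z'/2$ until it is zero, and
then stays zero. We conclude that $Y\le\iota$ from $t_2=t_1+2+4M/z'$ on. This
bound does not involve $\eta$ or the level, which is the purpose of the filter.

For $j=0$ we put $Y=0$, $a''=t_1=a$, $t_2=a+2$ and $z'=\sigma_0'/2$.

\emph{Steps 3 and 4.} Now $H=Z+Y+b$, so $H\le Z+2\iota$ from $t_2$ on. By
\eqref{eq:split}, \eqref{eq:crude}, \eqref{eq:settle} and \eqref{eq:V}, we have
$Z\le V^-\le Z+\eta+3\iota$ from $t_3=t_2+2M/z'$ on. Step 4 and
Lemma~\ref{lem:relay} ensure that $t_3\le a'\le a''+CM/\sigma_j'$. Since
$Z+P=V^+-(V^--Z)$, it follows that
\[
 Z+P\le V^+\ \text{ at all times},\qquad
 Z+P\ge V^+-\eta-3\iota\ \text{ from $a'$ on}.
\]
Together with \eqref{eq:V}, this proves (a) and (c). It also gives
\[
 (Z+P)(a')\ge V^+(t_1)-2\sigma_j(a'-t_1)-\eta-4\iota\ge(Z+Y+b)(t_1)-CM/r .
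\]
For $j=0$ this is (b), because $b(a)\ge1/2$. For $j\ge1$, combine it with
\eqref{eq:transfer} and with (b) for the $m$ submodules. The loss at each level
is at most $Cm^j/r$, with the same constant $C$ at every level.
\end{proof}

\subsection{The stationary mean}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:store} to the module of level $k$, with $Z=0$. Since
$k/r\to0$, part (b) gives $P(a')\ge m^k/3$. By part (a), $P\ge m^k/4$ throughout
$[a',a'+m^k]$. So $\int_0^{2T_2}P\ge m^{2k}/4$ on each of the disjoint events
$\mathcal T_i$, apart from a set of probability at most $2e^{-\sqrt m}$. By
stationarity,
\[
 2T_2\,\E P(0)\ge\Bigl(\frac{T_2}{w'}\,m^{-1.4k}-2e^{-\sqrt m}\Bigr)
 \frac{m^{2k}}4 ,
\]
and hence $\E P(0)\ge c\,m^{0.6k}$. Measured in vehicles, the mean queue length
is $h\,\E P(0)$. For large $m$ this is at least $m^{k/2}$, and also at least
$\sqrt L$. By Little's law the mean waiting time is larger still.

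The smallest spare capacity in the ring is $\sigma_kh/\Delta\ge m^{-C}$ per
slot. Given $\rho$ close to one, take $m=\lfloor x^{1/C}\rfloor$. Then all loads
are at most $\rho$, and $m^{k/2}\ge\exp(c\log^2x/\log\log x)$.
\end{proof}

\section{Related models}\label{sec:related}

\subsection{The Bernoulli ring}

In the standard Bernoulli ring~\cite{CGG,Bra}, destinations are uniform and a
slot can be refilled at the node where it is emptied. A packet then uses one
station fewer than in Section~\ref{sec:model}, which amounts to allowing
$T_j=0$. The proof of Theorem~\ref{thm:main}(a) does not use $T_j\ge1$, and
positive recurrence is proved in~\cite{Bra}. The arrival probability per node is
$2\rho/L$. So the mean queue length per node is $O(1/L)$ at every fixed load
$\rho<1$, which is the upper bound conjectured in~\cite{CGG}.

\subsection{Rings with buffers}

The large delay in Theorem~\ref{thm:main}(b) is not forced by the demand. Keep
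the same arrivals and destinations, but let vehicles wait at every station, and
give priority to the vehicle with the farthest destination. No vehicle passes
from cell $L$ to cell $1$. So the vehicles that need station $i$ have priority,
at every earlier station, over those that do not. As in~\cite{KL}, $W_i$ then
evolves as a single queue, and $\E W_i\le\rho^2/(2(1-\rho))$. Thus priority for
circulating traffic costs nothing in capacity, but it can raise a mean queue
length from order $x$ to a superpolynomial function of $x$.

\section{Concluding remarks}\label{sec:concl}

For single-lap rings, the load gives a bound on the mean delay that is uniform
in the size of the ring and in the demand, and no such bound is polynomial in
$1/(1-\rho)$. The two bounds in Theorem~\ref{thm:main} are far apart, and we do
not know the true order of $\log\cW(\rho)$. Our construction loses a factor in
spare capacity at every level, which limits it to fewer than $\log x$ levels.
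An exponential lower bound would seem to require backlog that is reused by many
successive pulses.

The example is very large and its demand is carefully arranged, so it makes no
prediction for ordinary roundabouts. It does show that any polynomial delay
guarantee needs an assumption on the origin--destination pattern or on the size
of the ring. It would be interesting to know whether rotation invariance is such
an assumption, or whether a trip-length distribution spread over many scales can
produce the same effect by itself.

\appendix

\section{The probabilistic estimates}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The window contains $\exp(O(\log^2m))$ sites. We may therefore take union bounds
over pairs of sites for events of probability $e^{-cm}$. Every tap class has
arrival probability at most $m^Ch/\Delta=m^C/(\vs\sqrt\Delta)$, where $C$ does
not depend on $\Delta$. Every error that we call negligible below is at most
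$m^C\Delta^{-1/4}$ in scaled units, and hence below $\zeta$ for large $\Delta$.

(a) The two fillers have arrival probabilities close to $1/2$, or close to $1/4$
if the source passes. Their total variance per slot is $1/2$ or $3/8$, up to a
negligible difference. By the Koml\'os--Major--Tusn\'ady theorem~\cite{KMT},
each of these Bernoulli walks, and that of the source, can be coupled to its own
Brownian motion with an error $O(m)$ vehicles throughout the window, outside an
event of probability $e^{-cm}$. By Bernstein's inequality, the centred arrivals
of a tap class over one time unit are at most $m^C\sqrt h$ vehicles. Both errors
are negligible after division by $h$. The bounds on increments follow from
Bernstein's inequality and the Gaussian tail bound.

(c) A deficit increases no faster than the rate of its class, which is less than
$y$. For the other direction, suppose that the last vehicle of the class to
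enter during the slots $(s,t]$ takes slot $t'$. The fillers are empty at that
moment. So all vehicles that arrived at the fillers during $(s,t']$ have used
other slots in $(s,t']$. The same holds for the source, if it passes. The number
of entries is thus at most $t'-s$ minus the number of these arrivals. In scaled
units this is at most $\Phi(t-s)+2m\vs\sqrt{t-s}$, by (a).

(b) The deficit of a class is its backlog minus its centred arrival process, and
the latter was bounded in (a). The vehicles that enter during one time unit are
consecutive in their queue, and by (c) there are at most $m^Ch$ of them. By
Hoeffding's inequality, in every block of $n$ consecutive vehicles the number
that survive the thinning is $\theta n+O(m\sqrt n)$. This error is negligible.

(d) The variable $\Gamma_j(s,t)/\sqrt{t-s}$ has the law of the largest
eigenvalue of a $j\times j$ GUE matrix, normalized so that the spectral edge is
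$2\sqrt j$~\cite{Bar,GTW}. By \cite[Theorem~1]{LR}, this eigenvalue differs from
$2\sqrt j$ by more than $zj^{-1/6}$ with probability at most $Ce^{-cz^{3/2}}$,
for $1\le z\le j^{2/3}$. Take $z=m$. Restricting the times $t_i$ to slots, for
polynomial $j$, causes a negligible error.

(e) We use unscaled units. Let $\eps\ge m^{-C}$ be the smallest spare capacity
per slot. By Bernstein's inequality and a union bound, we may assume that
\[
 A_i(s,t)-\rho_i(t-s)\le\sqrt{t-s}\,\bigl(m+\log^2(1+|s|)\bigr)
\]
for all $i$ and all $s<t\le\Delta T_*$. Apply \eqref{eq:work} back to the last
slot $s$ in which station $i$ was unused. There $Q_i(s)=0$, so
$W_i(s)\le W_{i-1}(s)$. Continue with station $i-1$, and so on down to station
$1$. If the total number of slots traversed is $n$, the Cauchy--Schwarz
inequality gives
\[
 0\le W_i(t)\le\sqrt{Ln}\,\bigl(m+\log^2(1+|t|+n)\bigr)-\eps n .
\]
For $|t|\le\Delta T_*$ this bounds both $n$ and $W_i(t)$ by $CLm^2/\eps^2$. The
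suprema in \eqref{eq:tap} are attained at the last time at which the queues
concerned were empty. That time is no earlier than the last unused slot of their
last station.
\end{proof}

\section{Pulse compression}\label{app:chirp}

\begin{proof}[Proof of Lemma~\ref{lem:chirp}]
Let $\mathcal U_\tau$ be the Fourier multiplier $e^{i\tau\omega^3}$. It maps
real Schwartz functions to real Schwartz functions, and
$\mathcal U_\tau f*\mathcal U_{-\tau}g=f*g$. It acts by convolution with a
rescaled Airy function, which is bounded. Hence
\begin{equation}\label{eq:airy}
 \sup|\mathcal U_\tau f|\le C|\tau|^{-1/3}\int|f| .
\end{equation}
If $\tau$ and the Schwartz seminorms of $f$ are polynomially bounded, then so
is each seminorm of $\mathcal U_\tau f$.

(a) Let $\psi(t)$ be $\int_{-\infty}^t\Theta$ multiplied by a smooth cutoff that
falls from $1$ to $0$ on $[N,2N]$. Let $\chi$ be a smooth probability density of
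width $1/N$. Cutting off and mollifying each change $\Theta'$ by $O(1/N)$ in the
norm $\|\cdot\|_{1,1}$. So
\[
 \|N(\psi*\chi)''-N\Theta'\|_{1,1}\le C .
\]
Put $a_1=\mathcal U_\tau(N\psi)$ and $a_2=\mathcal U_{-\tau}\chi$, with
$\tau=N^7$. Then $a_1'*a_2'=N(\psi*\chi)''$, and $|a_i|\le1/2$ by
\eqref{eq:airy}.

Let $\ell\ge m^5$ be a large power of $m$, and let $\tilde a_i$ be $a_i$
smoothly cut off to $[-\ell,\ell]$. By the seminorm bounds, this changes
$a_1'*a_2'$ by at most $1$ in $\|\cdot\|_{1,1}$ once $\ell$ is large enough. Fix
a smooth nonincreasing function $\beta$ that equals $1$ on $[0,1]$, $1/2$ on
$[2,4]$ and $0$ on $[5,\infty)$. Put $\beta_\ell=\beta(\cdot/\ell)$ and
\[
 \theta_i=\beta_\ell+\tilde a_i(\cdot-3\ell),\qquad R=6\ell .
\]
These are profiles with a polynomial constant. In $\theta_1'*\theta_2'$, the term
$\beta_\ell'*\beta_\ell'$ has norm $O(1)$. Each cross term is a shift of
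$\beta_\ell''*\tilde a_i$ and has norm at most $(C/\ell)\int|a_i|\le1$. The
remaining term is $\tilde a_1'*\tilde a_2'$ shifted by $R$. This proves (a).

(b) Put $a_3=\mathcal U_\tau(K\psi_0)$, with a polynomial $\tau$ so large that
$|a_3|\le1/2$. Define $\theta_3$ from $a_3$ in the same way, with its own large
$\ell$, and let $g=a_3'(\cdot-3\ell)$. The Fourier transform of $g$ has the
required modulus. The remainder $g_0$ consists of $\beta_\ell'$ and the cutoff
error. Both are small in the required norm when $\ell$ is large.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}.
Springer, 2007.

\bibitem{AAF} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu and
J. Kleinberg. Universal-stability results and performance bounds for greedy
contention-resolution protocols. \emph{J. ACM} 48:39--69, 2001.

\bibitem{Bar} Yu. Baryshnikov. GUEs and queues. \emph{Probab. Theory Related
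Fields} 119:256--274, 2001.

\bibitem{Bra} W.~F. Bradley. \emph{Running in Circles: Packet Routing on Ring
Networks}. PhD thesis, MIT, 2002. arXiv:1402.2963.

\bibitem{BK} M. Braverman and W. Kuszmaul. Tight analyses of ordered and
unordered linear probing. arXiv:2501.11582, 2025.

\bibitem{CGG} E.~G. Coffman, Jr., E.~N. Gilbert, A.~G. Greenberg, F.~T.
Leighton, P. Robert and A.~L. Stolyar. Queues served by a rotating ring.
\emph{Stochastic Models} 11:371--394, 1995.

\bibitem{CKL} E.~G. Coffman, Jr., N. Kahale and F.~T. Leighton. Processor-ring
communication: a tight asymptotic bound on packet waiting times. \emph{SIAM J.
Comput.} 27:1221--1236, 1998.

\bibitem{GW} P.~W. Glynn and W. Whitt. Departures from many queues in series.
\emph{Ann. Appl. Probab.} 1:546--572, 1991.

\bibitem{GTW} J. Gravner, C.~A. Tracy and H. Widom. Limit theorems for height
fluctuations in a class of discrete space and time growth models. \emph{J.
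Stat. Phys.} 102:1085--1132, 2001.

\bibitem{KL} N. Kahale and T. Leighton. Greedy dynamic routing on arrays.
\emph{J. Algorithms} 29:390--410, 1998.

\bibitem{KPDA} J.~R. Klauder, A.~C. Price, S. Darlington and W.~J. Albersheim.
The theory and design of chirp radars. \emph{Bell System Tech. J.} 39:745--808,
1960.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of
partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch.
Verw. Gebiete} 34:33--58, 1976.

\bibitem{LR} M. Ledoux and B. Rider. Small deviations for beta ensembles.
\emph{Electron. J. Probab.} 15:1319--1343, 2010.

\bibitem{SBKM} P.~J. Storm, S. Bhulai, W. Kager and M. Mandjes. Roundabout model
with on-ramp queues: exact results and scaling approximations. \emph{Phys.
Rev. E} 101:012311, 2020. arXiv:1906.02978.

\bibitem{SKMB} P.~J. Storm, W. Kager, M. Mandjes and S. Borst. Stability of a
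stochastic ring network. arXiv:2206.07006, 2022.

\bibitem{TG} L. Tassiulas and L. Georgiadis. Any work-conserving policy
stabilizes the ring with spatial re-use. \emph{IEEE/ACM Trans. Netw.}
4:205--208, 1996.

\bibitem{Upf} E. Upfal. Efficient schemes for parallel communication. \emph{J.
ACM} 31:507--517, 1984.

\end{thebibliography}

\end{document}
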